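# No exponential memory advantage in temporal information processing without a logical qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoir computers process time series in an exponentially large state space, and it has been hoped that they can profit from it on hardware too noisy for quantum error correction. Here we determine which noise permits an exponential saving in memory. If no encoded qubit survives $t_*$ steps of an $n$-qubit reservoir, then a classical reservoir with $\tilde O(t_*n^4)$ bits reproduces its output statistics, uniformly over all inputs. The cost is only logarithmic in the accuracy and in the memory time of the reservoir. For independent single-qubit noise this gives a dichotomy. The memory advantage is at most polynomial if the noise has zero quantum capacity, and it is exponential for suitable reservoirs whenever the capacity is positive. The main step is a general theorem on quantum channels: every composition of $\tilde O(n^4)$ zero-capacity channels on $n$ qubits is close to a measure-and-prepare channel. Earlier general bounds of this kind were exponential in $n$.

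## I. Introduction

A reservoir computer drives a fixed dynamical system with an input sequence and trains only a simple readout. Quantum reservoirs (QRs) [1] use a quantum system for this purpose, with the expectation that $n$ qubits can do the work of a far larger classical memory. Without noise this expectation is justified, since some streaming problems need exponentially fewer qubits than bits [2, 3].

Chen, Nurdin and Yamamoto [4] introduced a universal class of dissipative QRs, observed that its form is preserved by stationary Markovian noise, and ran members of the class on superconducting processors. They closed with the hope that QRs could be useful at noise levels above the threshold for continuous quantum error correction. We ask whether the exponential state space is still an asset in that regime.

Known limitations of noisy QRs do not answer this question. They concern scrambling dynamics or unital noise [5], the depth of the memory [6], or replacement by a window of past inputs as long as the memory time [7]. A reservoir can protect classical information for exponentially long times when it cannot protect a qubit, so such a window can be exponentially long. Moreover, zero-capacity noise need not break entanglement, and exponential advantages in learning from quantum data do survive it [8].

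Closest to our work are results on how quickly chains of channels in dimension $d=2^n$ destroy entanglement. Fawzi, Müller-Hermes and Shayeghi [9] bound storage times under independent noise by $2^{O(n)}$. Christandl, Müller-Hermes and Wolf [10] show that $d-1$ maps, each breaking entanglement with a qubit, compose to an entanglement-breaking map. For channels with positive partial transpose, the published bounds are also linear in $d$, and no constant number of steps gives exact entanglement breaking; see [11] and references therein. Masajada, Philip and Streltsov [12] prove exponential decay of entanglement in the absence of a correctable subspace, even with classical communication, but their rate carries a factor $1/(d-1)$. All these time scales are exponential in $n$.

We make two contributions. First, we prove that entanglement outlives the best encoded qubit by at most a factor polynomial in $n$, with no structural assumption on the channels. Second, we use this to show that an exponential memory advantage is possible under independent noise exactly when the noise has positive quantum capacity.

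Sec. II defines the reservoirs. Sec. III states the simulation theorem and the dichotomy, Sec. IV states the theorem on chains of channels, and Sec. V concludes. Complete proofs are in the Appendices. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\log$ is to base 2.

## II. Quantum and classical reservoirs

A channel is a completely positive trace-preserving map. Following [4], a noisy $n$-qubit QR with inputs $u_l\in[0,1]$, $l\in\mathbb Z$, evolves by

$$\rho_l=(1-\epsilon)\big(u_l\Phi_0+(1-u_l)\Phi_1\big)\rho_{l-1}+\epsilon\,\mathcal T(\sigma),\qquad \Phi_a=\mathcal T\circ T_a. \tag{1}$$

Here $T_0,T_1$ are arbitrary channels, $\mathcal T$ is the noise channel, $\sigma$ is a fixed state and $0<\epsilon\le1$. The QR forgets its initial condition on the time scale $1/\epsilon$, so $\rho_l$ is determined by the inputs. Its output at time $l$ is the string in $\{\pm1\}^n$ obtained by measuring $Z^{(1)},\dots,Z^{(n)}$ on $\rho_l$. Repeated runs estimate the features $\langle Z^{(i)}\rangle_l$, to which a trained readout is applied.

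A *classical reservoir* (CR) with $B$ bits is a Markov chain on at most $2^B$ states whose transition matrix is a function of the current input. It must also forget its initial condition. Its output is a random string whose law depends only on the current state.

A CR *$\delta$-simulates* a QR if, for every input sequence and every $l$, their output distributions at time $l$ are within $\delta$ in $\ell_1$ distance. In particular, all features then agree to within $\delta$.

## III. Memory advantage and error correction

**Definition 1 (Logical error).** Let $\phi$ be a Bell state. The logical error of a channel $\Phi$ is

$$\kappa(\Phi)=1-\max_{\mathcal E,\mathcal D}\ \langle\phi|(\mathrm{id}\otimes\mathcal D\Phi\mathcal E)(|\phi\rangle\langle\phi|)|\phi\rangle,$$

where the channels $\mathcal E$ and $\mathcal D$ encode and decode one qubit. We call $\Phi$ *lossy* if $\kappa(\Phi)\ge1/4$. The *logical lifetime* $t_*$ of a QR is the least $k$ for which all the channels $\Phi_{a_k}\cdots\Phi_{a_1}$, $a_j\in\{0,1\}$, are lossy.

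Composing $\Phi$ with other channels cannot decrease $\kappa(\Phi)$, and complex conjugation leaves it unchanged.

**Theorem 1 (Classical simulation).** *For $0<\delta<1$, every $n$-qubit QR with finite logical lifetime $t_*$ is $\delta$-simulated by a CR with at most*

$$C\,t_*\,n^4\log^9(2n)\,\log\frac{2}{\epsilon\delta}$$

*bits. If $\kappa(\mathcal T)>0$, then $t_*\le\lceil18/\kappa(\mathcal T)\rceil$ for all $T_0,T_1$.*

The noise here may be correlated and nonunital. For independent noise there is a converse. Write $Q(\mathcal N)$ for the quantum capacity of $\mathcal N$.

**Theorem 2 (Dichotomy).** *Let $\mathcal N$ be a qubit channel and let $\mathcal T=\mathcal N^{\otimes n}$.*

*(a) If $Q(\mathcal N)=0$, every QR is $\delta$-simulated by a CR with at most $Cn^4\log^9(2n)\log(2/\epsilon\delta)$ bits. If the Choi matrix of $\mathcal N$ also has full rank, then $O_{\mathcal N}(n^5\log^9(2n))$ bits suffice for exact simulation, whatever the value of $\epsilon$.*

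*(b) If $Q(\mathcal N)>0$, there are $c,\delta_0>0$ and, for every large $n$, a QR with $\epsilon=2^{-n}$ with the following property. Any CR that reproduces the single feature $\langle Z^{(1)}\rangle_l$ to within $\delta_0$ for all inputs has at least $2^{cn}$ bits.*

At $\epsilon=2^{-n}$ and small fixed $\delta$, the worst-case classical cost thus drops from $2^{\Omega(n)}$ to $\tilde O(n^5)$ bits exactly where the capacity vanishes. The proof does not need to locate this point. For depolarizing noise beyond it, the simulation is exact, so even exponentially small features are reproduced.

The transition in Theorem 2 is the threshold for error correction with ideal encoders and decoders, because $T_0$ and $T_1$ are unrestricted. Faulty gates are covered by Theorem 1 through the lifetime of the actual dynamics. Appendix B also treats several subsystems and other input encodings.

The theorems concern memory and the single-time statistics used by the readout. They do not bound the time needed to compute a transition of the CR, since one step $T_a$ may contain an arbitrary quantum computation.

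## IV. Chains of noisy channels

A channel is *entanglement breaking* (EB) if it has the form $\rho\mapsto\sum_z\mathrm{Tr}(M_z\rho)\,\omega_z$ for a measurement $\{M_z\}$ and states $\omega_z$. Equivalently, its Choi matrix is separable [13].

**Theorem 3 (Entanglement breaking).** *Let $\Phi_1,\dots,\Phi_t$ be any channels on $n$ qubits with $\kappa(\Phi_j)\ge\kappa>0$, and let $0<\delta<1$. If*

$$t\ge C\kappa^{-1}n^4\log^9(2n)\log(2/\delta),$$

*then $\|\Phi_t\cdots\Phi_1-\Theta\|_\diamond\le\delta$ for some EB channel $\Theta$.*

Every zero-capacity channel has $\kappa\ge1/10$ (Appendix C). Weak depolarizing noise on one qubit shows that the factor $\kappa^{-1}$ is necessary.

The proof starts from a step of the chain at which little mutual information is lost. If none were lost, the preserved operators would form an algebra [14], which would be commutative because it contains no qubit. Kitaev [15] has developed an approximate version of this structure for channels that are almost idempotent in diamond norm. We have only a single almost preserved state, and we work instead with a few random linear combinations of the blocks of its square root. They define a small reference system, whose entanglement a lossy channel destroys quickly. This yields a commutation estimate independent of the dimension, which allows the output of the chain to be approximately duplicated. After $O(n)$ duplications the chain is almost EB.

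## V. Conclusion

An exponential memory advantage of a QR requires an encoded qubit that survives exponentially many steps, provided $\log(1/\epsilon\delta)$ is polynomial in $n$. Under independent noise, such an advantage is possible precisely when the quantum capacity is positive. QRs on noisier hardware may still offer advantages in speed, or polynomial savings in memory. We have not optimized the exponent 4, and the largest possible polynomial saving remains open.

## Appendix A: Entanglement breaking by chains of lossy channels

Let $d=2^n$. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm or the norm of a vector. The fidelity and Bures distance are $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$ and $d_B=\sqrt{2-2F}$. We use the following standard facts [16].

- The metric $d_B$ contracts under channels, and $d_B^2\le\|\rho-\omega\|_1\le2d_B$.
- (Uhlmann) $d_B$ is the least distance between purifications. One of them may be fixed if the purifying space is large enough.
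- (Fuchs–Caves) $F$ is the minimum of $\sum_x\sqrt{p_xq_x}$ over the outcome distributions $p,q$ of a measurement. An orthonormal basis attains it.

For a matrix $X$ put $|X\rangle\!\rangle=\sum_a|a\rangle\otimes X|a\rangle$. Channels act on the second factor, and the first is called the reference. In this appendix $\sigma$ denotes a generic state.

### 1. The purification property

For a bipartite vector $\psi$ with Schmidt coefficients $\lambda_1\ge\lambda_2\ge\cdots$, let $\nu(\psi)=\sum_{i<j}\lambda_i\lambda_j$. This is the trace norm of the second exterior power of its coefficient matrix. Contracting such quantities along Kraus trajectories is an idea found in [12, 17]. We need a rate expressed through $\kappa$.

**Lemma 1.** *Let $\kappa(\Phi_j)\ge\kappa$ for $j=1,\dots,k$, and let $\omega\ge0$ act on $\mathbb C^m\otimes\mathbb C^d$ with $m\ge2$. Then $(\mathrm{id}\otimes\Phi_k\cdots\Phi_1)\omega=\sum_x|\psi_x\rangle\langle\psi_x|$ for some vectors with*

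$$\sum_x\nu(\psi_x)\le\frac{m-1}{2}\exp\Big(-\frac{k\kappa}{9m(m-1)}\Big)\mathrm{Tr}\,\omega .$$

*In particular, $\Phi_k\cdots\Phi_1$ is lossy if $k\ge18/\kappa$.*

*Proof.* Let $\kappa(\Phi)\ge\kappa$ and let $v,w$ be orthonormal. We first find Kraus operators of $\Phi$ with

$$\sum_x\|K_xv\wedge K_xw\|\le1-\kappa/18. \tag{A1}$$

The left side depends on $v,w$ only through their span. Let $X_1,X_2,X_3$ be the Pauli matrices on this span, and let $\Phi^c$ be the complementary channel restricted to it. Put

$$\tau=\Phi^c(I/2),\qquad\Delta_a=\Phi^c(X_a/2),\qquad\gamma=\min_aF(\tau+\Delta_a,\tau-\Delta_a).$$

Take $v,w$ to be the eigenvectors of a minimizing $X_a$, and measure the environment in a Fuchs–Caves basis. The resulting Kraus operators satisfy $\sum_x\|K_xv\|\|K_xw\|=\gamma$. It remains to bound $\gamma$.

A Bell input leaves the reference and the environment in the state $\chi=\frac12(I\otimes\tau+\sum_aX_a^T\otimes\Delta_a)$. Choose a measurement attaining $F_0=F(\chi,\frac I2\otimes\tau)$. Let $q\pm r_a$ be its distributions on the states $\frac12(I\otimes\tau\pm X_a^T\otimes\Delta_a)$. These two states are block diagonal and have fidelity at least $\gamma$, so

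$$\gamma\le\sum_x\sqrt{q_x^2-r_{a,x}^2}\le1-\frac12\sum_x\frac{r_{a,x}^2}{q_x}.$$

The distribution on $\chi$ is $p=q+r_1+r_2+r_3$. Therefore

$$2-2F_0=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\le\sum_x\frac{(p_x-q_x)^2}{q_x}\le18(1-\gamma).$$

By Uhlmann's theorem some decoder achieves Bell overlap at least $F_0^2\ge1-18(1-\gamma)$. Hence $\kappa\le18(1-\gamma)$, which proves (A1).

Now take a Schmidt decomposition $\psi=\sum_i\lambda_ie_i\otimes v_i$. The triangle inequality gives

$$\sum_x\nu\big((I\otimes K_x)\psi\big)\le\sum_{i<j}\lambda_i\lambda_j\sum_x\|K_xv_i\wedge K_xv_j\|.$$

Each inner sum is at most 1 by Cauchy–Schwarz, and we arrange (A1) for $v_1,v_2$. Since $\lambda_1\lambda_2\ge\nu(\psi)/\binom m2$, the right side is at most $\big(1-\frac{\kappa}{9m(m-1)}\big)\nu(\psi)$. Iterate, choosing Kraus operators separately for each vector, and use $\nu(\psi)\le\frac{m-1}2\|\psi\|^2$ at the start.

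For the last claim take $m=2$ and absorb the decoder into $\Phi_k$. A two-qubit vector has squared Bell overlap at most $\frac12\|\psi\|^2+\nu(\psi)$. The total overlap is thus at most $\frac12+\frac1{2e}<\frac34$. ∎

### 2. The commutation property

In this subsection $\{K_j\}$ and $\{L_j^\dagger\}$ are Kraus operators of two lossy channels, with a common index set. For a $d\times d$ matrix $\zeta$ define

$$\Gamma(\zeta)=\sum_j\|K_j\zeta-\zeta L_j\|_2^2 .$$

**Lemma 2.** *Given matrices $\zeta_1,\dots,\zeta_m$, $m\ge2$, and an integer $k\ge1$, there are an isometry $U:\mathbb C^d\to\mathbb C^{d'}$, a matrix $Y$ with $\|Y\|_2^2\le\sum_i\|\zeta_i\|_2^2$, and diagonal matrices $D_i$ with $\sum_i|D_i|^2=I$, such that*

$$\Big(\sum_i\|U\zeta_i-D_iY\|_2^2\Big)^{1/2}\le k\Big(\sum_i\Gamma(\zeta_i)\Big)^{1/2}+\sqrt m\,e^{-k/(72m^2)}\Big(\sum_i\|\zeta_i\|_2^2\Big)^{1/2}.$$

*The same holds, for other $U,Y,D_i$, with $\zeta_iU^\dagger-YD_i$ on the left side.*

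*Proof.* Regard $\zeta=(\zeta_i)$ as a vector with three indices: $i$, row and column. Consider the vectors

$$\alpha=(K_{j_1}\cdots K_{j_k}\zeta)_{\mathbf j},\qquad\beta=(\zeta L_{j_1}\cdots L_{j_k})_{\mathbf j},\qquad\mathbf j=(j_1,\dots,j_k).$$

The maps $X\mapsto(K_jX)_j$ and $X\mapsto(XL_j)_j$ are isometries. Moving one factor at a time gives $\|\alpha-\beta\|\le k(\sum_i\Gamma(\zeta_i))^{1/2}$.

The marginal of $\beta$ on $i$ and the column index results from $k$ uses of the lossy channel with Kraus operators $L_j^T$. Decompose it as in Lemma 1, padding with zero vectors. By uniqueness of purifications, an isometry $W$ acting on $\mathbf j$ and the row index gives $W\beta=\sum_x|x\rangle\otimes\psi_x$.

Replace each $\psi_x$ by its leading Schmidt term $a_x\otimes y_x$, with $\|a_x\|=1$. The squared error is $\sum_{i\ge2}\lambda_i^2\le\nu(\psi_x)$, and these errors sum to at most $me^{-k/(36m^2)}\|\zeta\|^2$.

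Let $U$ be the isometry $v\mapsto W(K_{j_1}\cdots K_{j_k}v)_{\mathbf j}$, so that $U\zeta=W\alpha$. Let $Y$ have rows $y_x$ and let $D_i=\mathrm{diag}_x(a_{x,i})$. The triangle inequality proves the first claim. For the second, take adjoints, which exchanges the roles of $K_j$ and $L_j^\dagger$. ∎

The next estimate depends neither on $d$ nor on the number of matrices.

**Lemma 3.** *Let $s$ be invertible with $\|s\|_2=1$ and $\Gamma(s)=0$. Let $0<\eta\le1/4$, and suppose that $\xi_1,\dots,\xi_r$ satisfy*

$$\sum_i\xi_i\xi_i^\dagger=ss^\dagger,\qquad\sum_i\xi_i^\dagger\xi_i=s^\dagger s,\qquad\sum_i\Gamma(\xi_i)\le\eta.$$

*Then*

$$\sum_{i,j}\|\xi_is^{-1}\xi_j-\xi_js^{-1}\xi_i\|_2^2\le C\eta\log^9(1/\eta).$$

*Proof.* For a standard complex Gaussian vector $g\in\mathbb C^r$, put $\xi_g=\sum_ig(i)\xi_i$. Then $\mathbb E\|\xi_g\|_2^2=1$, $\mathbb E\,\Gamma(\xi_g)\le\eta$, and

$$\mathbb E\,(s^{-1}\xi_g)(s^{-1}\xi_g)^\dagger=I=\mathbb E\,(\xi_gs^{-1})^\dagger(\xi_gs^{-1}). \tag{A2}$$

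Write $\|X\|_{\rm rms}=(\mathbb E\|X\|_2^2)^{1/2}$, and set

$$m=\lceil\log(1/\eta)\rceil\ge2,\qquad\theta=73(m+1)^{7/2}\sqrt\eta .$$

We use Lemma 2 with $k=72(m+1)^3$, making all choices measurably. For a tuple of at most $m+1$ matrices, each equal to $s$ or distributed as $\xi_g$, its error has root mean square at most $\theta$.

*Step 1: there are matrices $V_g$, depending only on $g$, such that*

$$\|V_g\|\le\sqrt m,\qquad\|\xi_g-sV_g\|_{\rm rms}\le3\theta. \tag{A3}$$

Take independent Gaussian vectors $g_0,\dots,g_m$. The second form of Lemma 2 gives residuals $R_i=\xi_{g_i}U^\dagger-YD_i$ with $\sum_i\|R_i\|_{\rm rms}^2\le\theta^2$.

Draw an independent Haar unitary $O$ of size $m+1$. Replace $g_i$ by $\sum_jO_{ij}g_j$ and $D_i$ by $\sum_jO_{ij}D_j$, keeping $U$ and $Y$. The residual bound is unchanged, and the new $g_i$ are again independent standard Gaussian vectors. Conditionally on $Y$, each vector of diagonal entries $(D_0(x),\dots,D_m(x))$ is now uniform on the unit sphere of $\mathbb C^{m+1}$.

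Let $\Pi$ project onto the indices $x$ with $|D_0(x)|^2>1/2$. Each index has this property with probability $2^{-m}$, so $\|Y\Pi\|_{\rm rms}^2\le(m+1)2^{-m}\le\theta^2$. For $i\ge1$ define diagonal matrices

$$W_i=\frac{D_0D_i^\dagger}{I-|D_0|^2}$$

on the kernel of $\Pi$, and $W_i=0$ on its range. Then $\sum_{i\ge1}D_iW_i=(I-\Pi)D_0$ and $\sum_{i\ge1}|W_i|^2\le I$. Hence

$$\xi_{g_0}U^\dagger-\sum_{i\ge1}\xi_{g_i}U^\dagger W_i=R_0+Y\Pi D_0-\sum_{i\ge1}R_iW_i$$

has rms norm at most $3\theta$. Multiply by $U$ on the right and define

$$V_g=\mathbb E\Big[\sum_{i\ge1}s^{-1}\xi_{g_i}U^\dagger W_iU\ \Big|\ g_0=g\Big].$$

Jensen's inequality gives the second part of (A3). For unit vectors $v,w$, Cauchy–Schwarz and (A2) give the first part:

$$|\langle v,V_gw\rangle|^2\le\mathbb E\Big[\sum_{i\ge1}\|(s^{-1}\xi_{g_i})^\dagger v\|^2\Big]\ \mathbb E\Big[\sum_{i\ge1}\|W_iUw\|^2\ \Big|\ g_0=g\Big]\le m .$$

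*Step 2: commuting multipliers.* Take independent $g,h$. The first form of Lemma 2, applied to $(s,\xi_g,\xi_h)$, gives new $U,Y,D_0,D_1,D_2$. We have

$$D_1Y-D_0YV_g=(D_1Y-U\xi_g)+U(\xi_g-sV_g)+(Us-D_0Y)V_g,$$

so $\|D_1Y-D_0YV_g\|_{\rm rms}\le5\sqrt m\,\theta$. The same holds for $D_2$ and $V_h$.

Now let $\Pi$ project onto the indices with $|D_0(x)|<1/(4\sqrt m)$. Since $\sum_i|D_i|^2=I$,

$$\|\Pi Y\|_{\rm rms}\le\sum_{i=0}^2\|\Pi D_iY\|_{\rm rms}\le\frac{1+2\sqrt m}{4\sqrt m}\|\Pi Y\|_{\rm rms}+10\sqrt m\,\theta .$$

Thus $\|\Pi Y\|_{\rm rms}\le40\sqrt m\,\theta$. For $i=1,2$ let $E_i=D_i/D_0$ on the kernel of $\Pi$ and $E_i=0$ on its range. These matrices commute and have norm at most $4\sqrt m$. The identity

$$U\xi_g-E_1Us=(U\xi_g-D_1Y)+\Pi D_1Y+E_1(D_0Y-Us)$$

and its analogue for $h$ give

$$\|U\xi_g-E_1Us\|_{\rm rms},\ \ \|U\xi_h-E_2Us\|_{\rm rms}\le45\sqrt m\,\theta. \tag{A4}$$

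*Step 3: conclusion.* Consider the sequence

$$U\xi_gs^{-1}\xi_h,\qquad U\xi_gV_h,\qquad E_1UsV_h,\qquad E_1U\xi_h,\qquad E_1E_2Us .$$

The first difference is $U\xi_gs^{-1}(\xi_h-sV_h)$. Since $U$ is an isometry and $g$ is independent of $h$, (A2) and (A3) bound its rms norm by $3\theta$. By (A3) and (A4), the other three differences have rms norms at most $45m\theta$, $12\sqrt m\,\theta$ and $180m\theta$. The total is at most $240m\theta$.

In the same way, $U\xi_hs^{-1}\xi_g$ is within $240m\theta$ of $E_2E_1Us=E_1E_2Us$. Therefore

$$\|\xi_gs^{-1}\xi_h-\xi_hs^{-1}\xi_g\|_{\rm rms}\le480m\theta .$$

The variables $g(i)h(j)$ are orthonormal, so the square of the left side is the sum in the statement. ∎

### 3. The extendibility property

A bipartite state is *extendible* on one factor if it is the marginal of a state with two copies of that factor that is invariant under their exchange. A channel is *extendible* if it equals both marginals of some channel with two outputs. Let $H$ denote entropy and $\mathcal I$ mutual information, in natural units.

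Let $\Phi$ have Kraus operators $A_j$, and let $\sigma$ and $\tau=\Phi(\sigma)$ be invertible states. The Petz map $\mathcal P$ is the channel with Kraus operators $P_j=\sigma^{1/2}A_j^\dagger\tau^{-1/2}$. It sends $\tau$ to $\sigma$. The first part of the next proof adapts the interpolation method of [18, 19].

**Lemma 4.** *Suppose $\Phi$ is lossy. Let $\rho$ be a bipartite state with second marginal $\tau$, and let $\rho'=(\mathrm{id}\otimes\mathcal P)\rho$. If $\mathcal I(\rho)-\mathcal I(\rho')\le\eta$ with $0<\eta\le1/16$, then $\rho$ is within Bures distance $C\sqrt\eta\log^{9/2}(1/\eta)$ of a state extendible on the first factor.*

*Proof.* We omit identity factors on the reference and take powers of $\rho,\rho'$ on their supports. The function

$$f(z)=\sum_j\mathrm{Tr}\big[\rho^{1-z}P_j^\dagger\rho'^{\,z}\sigma^{-z}P_j\tau^z\big]$$

is entire and is bounded on the strip $0\le\mathrm{Re}\,z\le\frac12$. Each $P_j$ maps the support of $\rho$ into that of $\rho'$. Hence $f(0)=1$ and

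$$f'(0)=H(\rho)-H(\rho')+H(\sigma)-H(\tau)=\mathcal I(\rho')-\mathcal I(\rho)\ge-\eta .$$

On the imaginary axis, Cauchy–Schwarz gives $|f|\le1$. For $z=\frac12+iy$ put

$$B_j(y)=\sigma^{-z}P_j\tau^z=\sigma^{-iy}A_j^\dagger\tau^{iy}.$$

Then $\sum_jB_j(y)B_j(y)^\dagger=I$, and so

$$G(y):=\sum_j\|P_j\rho^z-\rho'^{\,z}B_j(y)\|_2^2=2-2\,\mathrm{Re}f(z).$$

The harmonic function $2-2\,\mathrm{Re}f$ is therefore nonnegative on both edges of the strip. Dropping the left edge in the Poisson formula gives

$$2-2\,\mathrm{Re}f(x)\ge\int_{\mathbb R}\frac{\sin2\pi x}{\cosh2\pi y+\cos2\pi x}\,G(y)\,dy,\qquad0<x<\tfrac12 .$$

Divide by $2x$ and let $x\to0$. The mean of $G$ under the even probability density $\frac\pi2\cosh^{-2}(\pi y)$ is at most $\eta$. We can thus fix $y$ with $G(y)+G(-y)\le2\eta$.

For this $y$, set $\xi=\rho^z$, $\xi'=\rho'^{\,z}$, $s=\tau^z$ and

$$K_{jk}=B_k(-y)^\dagger P_j,\qquad L_{jk}=P_k^\dagger B_j(y).$$

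Both $\{K_{jk}\}$ and $\{L_{jk}^\dagger\}$ are Kraus operators of compositions of $\Phi$ with $\mathcal P$ and unitary channels. These compositions are lossy. Moreover,

$$K_{jk}\xi-\xi L_{jk}=B_k(-y)^\dagger\big[P_j\xi-\xi'B_j(y)\big]-\big[P_k\xi^\dagger-\xi'^\dagger B_k(-y)\big]^\dagger B_j(y).$$

It follows that $\sum_{j,k}\|K_{jk}\xi-\xi L_{jk}\|_2^2\le2G(y)+2G(-y)\le4\eta$. If $\xi,\xi'$ are replaced by $\tau^z,\sigma^z$, both brackets vanish. Hence $\Gamma(s)=0$.

Expand $\xi=\sum_ie_i\otimes\xi_i$, where $e_i$ runs over the matrix units of the reference. Taking partial traces of $\xi\xi^\dagger=\xi^\dagger\xi=\rho$ gives $\sum_i\xi_i\xi_i^\dagger=\sum_i\xi_i^\dagger\xi_i=\tau$. Lemma 3 therefore applies with $4\eta$ in place of $\eta$. It says that

$$\Omega=\sum_{i,j}e_i\otimes e_j\otimes\xi_is^{-1}\xi_j$$

satisfies $\|\Omega-\tilde\Omega\|_2^2\le C\eta\log^9(1/\eta)$, where $\tilde\Omega$ is $\Omega$ with the two references exchanged.

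Tracing the second reference out of $\Omega\Omega^\dagger$ gives $\xi s^{-1}\tau(s^{-1})^\dagger\xi^\dagger=\rho$. The state $\frac12(\Omega\Omega^\dagger+\tilde\Omega\tilde\Omega^\dagger)$ is exchange invariant and lies within Bures distance $\|\Omega-\tilde\Omega\|_2$ of $\Omega\Omega^\dagger$. Its marginal is the required state. ∎

**Lemma 5.** *Let $\Psi$ be a channel. Suppose that for every invertible state $\sigma$, its output on $|\sigma^{1/2}\rangle\!\rangle$ is within Bures distance $\beta$ of a separable state. Then $\Psi$ is within diamond distance $4\beta$ of an EB channel. The same holds with states extendible on the second factor and extendible channels.*

*Proof.* Let $\mathcal C$ be the relevant compact convex set of channels. Fix $\sigma$ and let $\omega$ be the nearby state. By a limiting argument we may assume that its reference marginal $\omega_R$ is invertible. The reference marginal of the input is $\sigma^T$. The positive matrix

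$$J=\omega_R^{-1/2}\big(\omega_R^{1/2}\sigma^T\omega_R^{1/2}\big)^{1/2}\omega_R^{-1/2}$$

satisfies $J\omega_RJ=\sigma^T$ and $\mathrm{Tr}\,J\omega_R=F(\omega_R,\sigma^T)$. With $J$ acting on the reference,

$$d_B(J\omega J,\omega)\le\|(J-I)\omega^{1/2}\|_2=d_B(\omega_R,\sigma^T)\le\beta .$$

The state $J\omega J$ is still separable, or extendible, and has the correct reference marginal. It is therefore the output of some $\Theta\in\mathcal C$ on $|\sigma^{1/2}\rangle\!\rangle$. This output is within $4\beta$ of that of $\Psi$ in trace norm. By continuity and purification, such a $\Theta$ exists for every input state with any reference.

Consider the functionals $\Delta\mapsto\mathrm{Tr}[M(\mathrm{id}\otimes\Delta)\chi]$, where $\chi$ is a state and $-I\le M\le I$. They form a bounded set, which is convex because the reference can hold a classical flag. Their supremum at $\Psi-\Theta$ is its diamond norm. Each is at most $4\beta$ for some $\Theta\in\mathcal C$, so the minimax theorem gives one $\Theta$ that works for all of them. ∎

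**Lemma 6.** *Let $q=2n+9$. There is $L\le Cn^3\log^9(2n)$ such that every composition of $L$ lossy channels is within diamond distance $2^{-7}/q$ of an extendible channel.*

*Proof.* Let $\Psi=\Phi_L\cdots\Phi_1$. Following each $\Phi_j$ by slight depolarization keeps it lossy, so by compactness we may assume that all its outputs are invertible.

Fix an invertible state $\sigma_0$ and let $\sigma_j=\Phi_j(\sigma_{j-1})$, with Petz maps $\mathcal P_j$. Let $\rho_L$ be the pure state $|\sigma_L^{1/2}\rangle\!\rangle$, and put $\rho_{j-1}=(\mathrm{id}\otimes\mathcal P_j)\rho_j$. Since $0\le\mathcal I\le2\ln d$, some step loses mutual information at most $\eta=(2\ln d)/L$. Apply Lemma 4 at that step and then apply the remaining Petz maps. This shows that $\rho_0$ is within Bures distance $\beta=C\sqrt\eta\log^{9/2}(1/\eta)$ of a state extendible on the first factor.

Let $A$ run over the products of Kraus operators that represent $\Psi$. The Petz operators telescope, so $\rho_0$ is the mixture of the unnormalized vectors $|\sigma_0^{1/2}A^\dagger\rangle\!\rangle$. Exchanging the factors and taking complex conjugates turns them into $|A\sigma_0^{1/2}\rangle\!\rangle$, whose mixture is the output of $\Psi$ on $|\sigma_0^{1/2}\rangle\!\rangle$. Thus Lemma 5 applies. Taking $L$ to be a large enough multiple of $n^3\log^9(2n)$ makes $4\beta\le2^{-7}/q$. ∎

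### 4. The entanglement-breaking property

**Lemma 7.** *Suppose that every output of $\mathrm{id}\otimes\Psi_j$ is within Bures distance $1/8$ of a separable state, for $j=1,\dots,k$. Then $\Psi_k\cdots\Psi_1$ is within diamond distance $6\cdot2^{-k/2}$ of an EB channel.*

*Proof.* Let $X=\sum_i\lambda_iv_iw_i^\dagger$ be a singular value decomposition with $\lambda_1$ largest. Put $X_1=X-\lambda_1v_1w_1^\dagger$ and $\mu(X)=\|\wedge^2X\|_2$, a multiple of the concurrence. Since $2\mu(X)^2=\|X\|_2^4-\sum_i\lambda_i^4$,

$$\|X\|_2\|X_1\|_2\le\sqrt2\,\mu(X). \tag{A5}$$

We claim that each $\Psi_j$ has Kraus operators, depending on $X$, with $\sum_x\mu(K_xX)\le\mu(X)/2$. We may assume $X_1\ne0$. Put

$$\sigma=\frac12\Big(\frac{XX^\dagger}{\|X\|_2^2}+\frac{X_1X_1^\dagger}{\|X_1\|_2^2}\Big).$$

Apply the hypothesis to $|\sigma^{1/2}\rangle\!\rangle$. Uhlmann's theorem gives Kraus operators $K_x$ and matrices $R_x$ of rank at most one with $\sum_x\|K_x\sigma^{1/2}-R_x\|_2^2\le1/64$.

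Let $\Pi_x$ project onto the orthogonal complement of a line containing the range of $R_x$, and write $e(X)^2=\sum_x\|\Pi_xK_xX\|_2^2$. Then $e(\sigma^{1/2})\le1/8$, which implies

$$\frac{e(X)}{\|X\|_2}+\frac{e(X_1)}{\|X_1\|_2}\le\frac14. \tag{A6}$$

We have $\mu(K_xX)^2=\sum_{i<i'}\lambda_i^2\lambda_{i'}^2\|K_xv_i\wedge K_xv_{i'}\|^2$ and $\|a\wedge b\|\le\|\Pi_xa\|\|b\|+\|a\|\|\Pi_xb\|$. Every pair has $i'\ge2$, so

$$\mu(K_xX)\le\sqrt2\,\big(\|K_xX\|_2\|\Pi_xK_xX_1\|_2+\|K_xX_1\|_2\|\Pi_xK_xX\|_2\big).$$

Sum over $x$ and use Cauchy–Schwarz, (A6) and (A5). This proves the claim:

$$\sum_x\mu(K_xX)\le\frac{\sqrt2}{4}\|X\|_2\|X_1\|_2\le\frac12\mu(X).$$

By iteration, the output of $\Psi_k\cdots\Psi_1$ on a unit vector is a mixture of vectors $|X^{(x)}\rangle\!\rangle$ with $\sum_x\mu(X^{(x)})\le2^{-k}/\sqrt2$. Replacing a matrix $X$ by the rank-one matrix $\|X\|_2v_1w_1^\dagger$ preserves its norm and has squared error

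$$2\|X\|_2(\|X\|_2-\lambda_1)\le2\|X\|_2\|X_1\|_2\le2\sqrt2\,\mu(X).$$

The output is therefore within Bures distance $\sqrt2\cdot2^{-k/2}$ of a separable state. Lemma 5 completes the proof. ∎

We use the quantum de Finetti theorem in the following form [20, Theorem II.7′]. If a state on $R\otimes(\mathbb C^d)^{\otimes N}$ is invariant under permutations of the last $N$ factors, then its marginal on $R\otimes\mathbb C^d$ is within $4d^2/N$ of a separable state in trace norm.

*Proof of Theorem 3.* By Lemma 1, each group of $\lceil18/\kappa\rceil$ channels is lossy. By Lemma 6, a composition of $qL$ such groups is within $2^{-7}$ of a composition of $q$ extendible channels.

Apply the two-output extensions of these $q$ channels along a binary tree, and permute the $2^q$ outputs at random. Every output marginal equals the composition of the $q$ channels. By the de Finetti theorem, each of its output states is within $4d^2/2^q=2^{-7}$ of a separable state in trace norm.

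Thus every output of a block of $qL$ groups is within $2^{-6}$ of a separable state in trace norm, and hence within Bures distance $1/8$. Apply Lemma 7 to $\lceil2\log(6/\delta)\rceil$ such blocks. Composing with any remaining channels preserves the EB property and does not increase the error. ∎

## Appendix B: Construction of the classical reservoir

*Proof of Theorem 1.* The bound on $t_*$ follows from Lemma 1, since $\kappa(\Phi_a)\ge\kappa(\mathcal T)$.

For a binary word $w$, let $\Phi_w$ be the corresponding composition of the channels $\Phi_0,\Phi_1$ in Eq. (1). Apply Theorem 3 to groups of $t_*$ steps. It gives

$$t\le Ct_*n^4\log^9(2n)\log(2/\epsilon\delta)$$

such that every $\Phi_w$ with $|w|=t$ is within $\epsilon\delta$ of an EB channel

$$\Theta_w(\rho)=\sum_{z=1}^{d^4}\mathrm{Tr}(M_{w,z}\rho)\,\omega_{w,z}.$$

Here $d^4$ terms suffice by Carathéodory's theorem applied to the Choi matrix.

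A state of the CR is a pair $(\alpha,v)$. The label $\alpha$ is either $*$ or a pair $(w,z)$, and $v$ is a word of length less than $t$. Put $\omega_*=\mathcal T(\sigma)$. The CR state represents the density matrix $\Phi_v(\omega_\alpha)$, and the output is drawn from the measurement distribution of this matrix. Storing the state takes at most $2t+4n+1$ bits.

The transitions use the Monte Carlo sampling of [4]. On input $u$ they are as follows.

1. With probability $\epsilon$, move to $(*,\emptyset)$.
2. Otherwise append a symbol to $v$, namely $0$ with probability $u$ and $1$ with probability $1-u$.
3. If the word now has length $t$, call it $w$, draw $z$ with probability $\mathrm{Tr}(M_{w,z}\omega_\alpha)$, and move to $((w,z),\emptyset)$.

The first rule makes the CR forget its initial condition. Condition on the resets and symbols, and let $x$ be the word of all symbols drawn since the last reset. By Eq. (1), $\rho_l$ is the average of $\Phi_x(\omega_*)$. The conditional mean of the represented matrix is the same expression with each complete block $\Phi_w$ replaced by $\Theta_w$. The two differ by at most $|x|\epsilon\delta$ in trace norm. Since $\mathbb E|x|\le1/\epsilon$, the mean represented matrix is within $\delta$ of $\rho_l$, and so are the output distributions. ∎

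The construction has two immediate extensions. A product of several subsystems, as in [4], is simulated by independent CRs, and their errors and sizes add. Also, the affine encoding in Eq. (1) may be replaced by any family $T(u)$ that is $\Lambda$-Lipschitz in diamond norm. Rounding $u$ to a grid of spacing $\epsilon\delta/\Lambda$ adds error at most $\delta$. The words then use this grid as their alphabet, which multiplies the number of bits by $O(\log(2+\Lambda/\epsilon\delta))$.

## Appendix C: The dichotomy for independent noise

### 1. Zero capacity

*Proof of Theorem 2(a).* Suppose $\kappa(\Phi)<1/10$. Encoding and decoding produce a two-qubit state with Bell overlap above $0.9$. Coherent information is convex in the state, so twirling shows that it is at least $1-h_2(0.1)-0.1\log3>0$, where $h_2$ is the binary entropy. By data processing and convexity, $\Phi$ has positive coherent information on some pure input. The quantum capacity is at least this quantity [21], so $Q(\Phi)>0$.

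If $Q(\mathcal N)=0$, then $Q(\mathcal N^{\otimes n})=0$, and hence $\kappa(\mathcal N^{\otimes n})\ge1/10$ for all $n$. Theorem 1 gives the first claim.

If the Choi matrix has full rank, there is $p>0$ such that $\mathcal N^{\otimes n}=p^n\mathcal K+(1-p^n)\mathcal M$ for all $n$. Here $\mathcal K(\rho)=\mathrm{Tr}(\rho)I/d$ and $\mathcal M$ is a channel. Choose $t=O_{\mathcal N}(n^5\log^9(2n))$ so that $\|\Phi_w-\Theta_w\|_\diamond\le p^nd^{-2}$ for all $|w|=t$. Then

$$\Phi_a\Phi_w=(1-p^n)\mathcal MT_a\Theta_w+\big[p^n\mathcal K+(1-p^n)\mathcal MT_a(\Phi_w-\Theta_w)\big].$$

The first term has a separable Choi matrix. The bracket sends a maximally entangled state to $p^nd^{-2}(I+X)$, with $X$ Hermitian and $\|X\|_2\le1$. Every such matrix is separable [22]. All words of length $t+1$ therefore give exactly EB channels, and the construction of Appendix B makes no error. ∎

### 2. Positive capacity

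We use the partial matching problem. Alice holds $x\in\{0,1\}^M$. Bob holds $M/4$ disjoint pairs $(i,j)$, each labelled by $x_i\oplus x_j\oplus b$ for one unknown bit $b$. Any classical one-way protocol that finds $b$ with error at most $1/3$ sends $\Omega(\sqrt M)$ bits [2, Theorem 2].

*Proof of Theorem 2(b).* We first obtain codes with exponentially small error by a standard concatenation; compare [23]. For some $\gamma>0$ and all large $k$, there are codes of length $k$ that encode at least $\gamma k$ qubits and correct $\gamma k$ errors [24]. Since $Q(\mathcal N)>0$, a fixed number of uses of $\mathcal N$ yields a qubit channel $\mathcal L$ with $\|\mathcal L-\mathrm{id}\|_\diamond\le4^{-1/\gamma}$.

Expand $\mathcal L^{\otimes k}=\sum_S(\mathcal L-\mathrm{id})^{\otimes S}$. For $1\le|S|\le\gamma k$, the term is a combination of correctable channels whose coefficients sum to zero, so it vanishes after encoding and decoding. The larger sets contribute at most $2^k4^{-k}$. Hence, for some $c_1>0$, we can protect $\lfloor c_1n\rfloor$ logical qubits against $\mathcal N^{\otimes(n-1)}$ with diamond error at most $2^{-c_1n}$.

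Next, there are qubit states $\varphi_0,\varphi_1$ such that the numbers $z_b=\mathrm{Tr}[Z\mathcal N(\varphi_b)]$ satisfy $\Delta=z_0-z_1>0$. Otherwise the Bloch matrix of $\mathcal N$ would be singular, and $\mathcal N$ would be unchanged by a reflection of its input Bloch ball. A reflection is a transposition up to a unitary. The Choi matrix would then have positive partial transpose, hence be separable [25], contradicting $Q(\mathcal N)>0$.

Let $M=2^r$. We run the streaming algorithm of [2, Sec. 1.4] on binary inputs. Two consecutive inputs $1$ initialize the logical machine from any state. Each data bit $a$ is then presented as the pair $0a$, with Alice's data first. An instance takes $O(rM)$ steps.

While reading $x$, the machine prepares $M^{-1/2}\sum_i(-1)^{x_i}|i\rangle$. For each labelled pair it measures the projectors onto $(|i\rangle\pm|j\rangle)/\sqrt2$ and their complement. With total probability $1/2$, one of these measurements reveals $x_i\oplus x_j$ and hence $b$. Otherwise the machine keeps a random initial guess. Its answer bit is thus correct with probability $3/4$. Including counters and buffers, it uses $O(r)$ qubits.

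Take $r=\lfloor c_2n\rfloor$, with $c_2>0$ so small that the machine fits in the code and $rM(2^{-c_1n}+2^{-n})\to0$. Define $T_0$ and $T_1$ to process the inputs $1$ and $0$, respectively. Each decodes the last $n-1$ qubits, performs one step of the machine, prepares the first qubit in $\varphi_{b'}$ for the current answer $b'$, and encodes again. With $\epsilon=2^{-n}$, at the end of any instance,

$$\langle Z^{(1)}\rangle=\frac{z_0+z_1}{2}+(-1)^b\frac\Delta4+o(1).$$

Suppose a CR with $B$ bits reproduces this feature to within $\delta_0=\Delta/8$. Alice samples its state after an all-zero past followed by her part of the input, and sends it to Bob. He completes the run and samples the output. Then $O(\Delta^{-2})$ independent repetitions determine $b$ with error at most $1/3$. Hence $B=\Omega(\Delta^2\sqrt M)=2^{\Omega(n)}$. ∎
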